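\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\creg}{c_{\mathrm{reg}}}
\newcommand{\hyp}[1]{\textup{\textbf{(#1)}}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\card}{Card}
\DeclareMathOperator{\var}{Var}

\begin{document}

\title{A short proof of the oracle inequality\\ for resampling penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
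\maketitle

\begin{abstract}
We give a short proof of Arlot's oracle inequality for resampling penalties in heteroscedastic regression on histograms, with the same leading constant and the same probability. Its only probabilistic tools are the inequalities of Hoeffding and Bernstein. It needs no $U$-statistics, negative association or inverse moments, and it handles small and large models together. It applies to any exchangeable weights, and to thresholds as low as two points per cell. Then, a computation on the usual weights gives the journal version of the theorem, in which the normalizing constant is explicit.
\end{abstract}

\section{Introduction}

A model selection procedure is optimal for prediction when the loss of its output is almost the smallest loss among the candidates. In least-squares regression with a constant noise level, Mallows' $C_p$ \cite{Mal} has this property asymptotically \cite{Shi,Li}. When the noise level varies, the dimension of a model no longer determines the right penalty, and one may estimate the penalty by resampling, as proposed by Efron \cite{Efr}.

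For histograms, Arlot \cite[Theorem~1]{Arl07} showed that exchangeable resampling penalties satisfy a pathwise oracle inequality with leading constant close to one. The proof is sketched in \cite{Arl07}, and given in full for a slightly different procedure in \cite{Arl09}. It combines moment inequalities \cite{BBLM} for $U$-statistics, the negative association of the cell counts \cite{DR}, sharp bounds on inverse moments, and a separate study of the dimensions of the selected model and of the oracle. Related inequalities hold for $V$-fold penalties \cite{Arl08}, for penalties assumed close to twice the mean empirical excess risk \cite{AM}, and for more general linear models \cite{Sau,NS}. We know of no simpler complete proof for exchangeable weights than the one in \cite{Arl09}.

In this article, we prove the theorem without these tools. The closed form of the penalty, the decomposition of the criterion and the conditioning on the cells are due to Arlot, and we prove what we use of them. As in the fixed-design arguments of Shibata \cite{Shi} and Li \cite{Li}, we compare both the criterion and the loss with a deterministic risk $r_m$. Two observations then shorten the proof. First, given the cells of the data, the variance terms of the criterion are sums of independent subexponential variables. Second, the relative error on the cell frequencies of a model is at most $\eps\, r_m/\min_{m'} r_{m'}$, with $\eps$ small. This error is therefore large only for models whose risk is large in proportion, and one line shows that it cannot make them noticeably better than the best model.

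The framework is set in Sect.~\ref{sec.frame}, and the theorem is proved in Sect.~\ref{sec.main}. We compare the proofs in Sect.~\ref{sec.links}. Finally, Sect.~\ref{sec.const} evaluates the normalizing constant and recovers Theorem~1 of \cite{Arl09}.

\section{The histogram regression framework}\label{sec.frame}

Let $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathcal X\times\mathbb R$ be independent copies of $(X,Y)\sim P$, with empirical distribution $P_n$. Put $s(X)=\E[Y\mid X]$ and $\sigma^2(X)=\var(Y\mid X)$. For a predictor $t$ and a measure $Q$, let $Q\gamma(t)=\int (t(x)-y)^2\,dQ(x,y)$. The excess loss is
\[
\ell(s,t)=P\gamma(t)-P\gamma(s)=\int (t(x)-s(x))^2\,dP(x,y)\enspace.
\]

Each model $m\in\M_n$ consists of the functions which are constant on the cells of a fixed partition $(I_\lambda)_{\lambda\in\Lambda_m}$ of $\mathcal X$, and $D_m=\card(\Lambda_m)$. The cell $I_\lambda$ contains $N_\lambda$ of the $X_i$. We write
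\begin{align*}
p_\lambda&=\Prob(X\in I_\lambda), &
\beta_\lambda&=\E[Y\mid X\in I_\lambda], &
v_\lambda&=\var(Y\mid X\in I_\lambda),\\
\widehat p_\lambda&=\frac{N_\lambda}{n}, &
\widehat\beta_\lambda&=\frac1{N_\lambda}\sum_{X_i\in I_\lambda}Y_i, &
\widehat v_\lambda&=\sum_{X_i\in I_\lambda}\frac{(Y_i-\widehat\beta_\lambda)^2}{N_\lambda-1}\enspace.
\end{align*}
The projection $s_m$ of $s$ equals $\beta_\lambda$ on $I_\lambda$, and the least-squares estimator $\sh_m$ equals $\widehat\beta_\lambda$ there. As in \cite{Arl07}, $\ell(s,\sh_m)=+\infty$ if some cell of $m$ is empty.

The weights $W_1,\dots,W_n$ are nonnegative and independent of the data, with mean one and finite variance. Let $W_\lambda$ be the average of the $W_i$ such that $X_i\in I_\lambda$, and let $\widehat\beta^W_\lambda=(N_\lambda W_\lambda)^{-1}\sum_{X_i\in I_\lambda}W_iY_i$.

\begin{algo}[{\cite[Algorithm~2]{Arl07}}]\label{algo}
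Given the law of $W$, a threshold $A_n$ and a constant $C\in(0,\infty)$:
\begin{enumerate}
\item Keep the set $\Mh_n$ of models $m\in\M_n$ such that $\min_{\lambda\in\Lambda_m}N_\lambda\ge A_n$.
\item For $m\in\Mh_n$, with $\E_W$ the expectation over the weights only, set
\[
\pen(m)=C\sum_{\lambda\in\Lambda_m}\E_W\Big[\widehat p_\lambda(1+W_\lambda)\big(\widehat\beta^W_\lambda-\widehat\beta_\lambda\big)^2\Bigm| W_\lambda>0\Big]\enspace.
\]
\item Output $\sh_{\mh}$, where $\mh$ minimizes $P_n\gamma(\sh_m)+\pen(m)$ over $\Mh_n$. If $\Mh_n$ is empty, output the zero function.
\end{enumerate}
\end{algo}

For exchangeable weights, let $\Wb_k=(W_1+\dots+W_k)/k$ and
\begin{gather*}
R(k)=\E\bigg[\frac{1+\Wb_k}{\Wb_k^{\,2}}\,(W_1-\Wb_k)^2\biggm|\Wb_k>0\bigg]\enspace,\\
C_W=\max_{A_n\le k\le n}\frac2{R(k)}\enspace,\qquad C'_W=\min_{A_n\le k\le n}\frac2{R(k)}\enspace.
\end{gather*}
In the notation of \cite{Arl07}, these are $R_{1,W}(n,k/n)+R_{2,W}(n,k/n)$, $C_W(A_n)$ and $C'_W(A_n)$. The explicit computation of the penalty \cite{Arl07,Arl09} takes the following form.

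\begin{lemma}\label{le.pen}
If $W$ is exchangeable and $A_n\ge2$, then for every $m\in\Mh_n$,
\[
\pen(m)=\frac Cn\sum_{\lambda\in\Lambda_m}R(N_\lambda)\,\widehat v_\lambda\enspace.
\]
\end{lemma}

\begin{proof}
Fix the data and a cell, whose points we may number $1,\dots,k$. The numbers $e_i=Y_i-\widehat\beta_\lambda$ sum to zero, and so do the $U_i=W_i-\Wb_k$. Hence $\widehat\beta^W_\lambda-\widehat\beta_\lambda=(k\Wb_k)^{-1}\sum_iU_ie_i$. Let $a=\E[U_1^2\mid\Wb_k]$. Given $\Wb_k$, the $U_i$ are exchangeable with zero sum, so that $\E[U_iU_j\mid\Wb_k]=-a/(k-1)$ for $i\ne j$. Therefore
\[
\E_W\Big[\Big(\sum_iU_ie_i\Big)^2\Bigm|\Wb_k\Big]=a\Big(1+\frac1{k-1}\Big)\sum_ie_i^2=a\,k\,\widehat v_\lambda\enspace.
\]
Multiply by $(k/n)(1+\Wb_k)(k\Wb_k)^{-2}$ and integrate given $\Wb_k>0$.
\end{proof}

\section{Main result}\label{sec.main}

We put the following restrictions on the algorithm.
\begin{enumerate}
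\item[\hyp{P1}] $\card(\M_n)\le c_{\M}n^{\alpha_{\M}}$.
\item[\hyp{P2}] Some $m\in\M_n$ satisfies $\sqrt n\le D_m\le c_{\mathrm{rich}}\sqrt n$.
\item[\hyp{P3}] The vector $W$ is exchangeable.
\item[\hyp{P4}] $2\le A_n\le C_A\ln n$.
\end{enumerate}
For $n\ge\max(2,c_{\mathrm{rich}}^2)$, they follow from the restrictions of the same names in \cite{Arl07}, which ask for models of every order of dimension, weights from a given list, and $A_n\ge(26+7\alpha_{\M})\ln n$. Bounded values of $n$ only affect the constant $L$ below.

\begin{theorem}\label{th.main}
Assume \hyp{P1--4} and, for some positive constants and all $m\in\M_n$:
\begin{enumerate}
\item[\hyp{Ab}] $|Y|\le A$ a.s.
\item[\hyp{An}] $\sigma(X)\ge\smin$ a.s.
\item[\hyp{Ap}] $c_sD_m^{-\beta_1}\le\ell(s,s_m)\le C_sD_m^{-\beta_2}$.
\item[\hyp{Ar}] $\min_{\lambda\in\Lambda_m}p_\lambda\ge\creg/D_m$.
\end{enumerate}
Run Algorithm~\ref{algo} with $\eta C_W\le C\le\eta'C'_W$, where $\eta,\eta'>1/2$. Let
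\[
K=\frac{1+2(\eta'-1)_+}{1-2(1-\eta)_+}\qquad\text{and}\qquad
0<\delta<\delta_0=\frac12\min\Big\{\frac1{1+\beta_1},\frac{\beta_2}2,\frac12\Big\}\enspace.
\]
There is a constant $L$, depending only on $\eta,\eta',\delta$ and the constants in the assumptions, such that with probability at least $1-Ln^{-2}$,
\begin{equation}\label{eq.path}
\ell(s,\sh_{\mh})\le(K+n^{-\delta})\inf_{m\in\M_n}\ell(s,\sh_m)\enspace.
\end{equation}
Furthermore,
\begin{equation}\label{eq.mean}
\E\big[\ell(s,\sh_{\mh})\big]\le(K+n^{-\delta})\,\E\Big[\inf_{m\in\M_n}\ell(s,\sh_m)\Big]+\frac{A^2L}{n^2}\enspace.
\end{equation}
\end{theorem}

After enlarging $L$, any fixed constant larger than $K$ can replace $K+n^{-\delta}$. This gives Theorem~1 of \cite{Arl07}.

\begin{proof}
The value of $L$ may change from line to line. Since $\ell(s,\sh_{\mh})\le4A^2$, both claims are trivial for $n\le n_0$ if $L\ge4n_0^2$. We thus assume that $n$ is large. Models with $D_m>n$ always have an empty cell, so we discard them.

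\medskip
\noindent\emph{1. A deterministic risk.} Define
\[
b_m=\ell(s,s_m),\qquad V_m=\frac1n\sum_{\lambda\in\Lambda_m}v_\lambda,\qquad r_m=b_m+V_m\enspace.
\]
Let $m_\circ$ minimize $r_m$, and put $r_\circ=r_{m_\circ}$ and $\tau_m=r_m/r_\circ\ge1$. From $\smin^2\le v_\lambda\le A^2$ and \hyp{Ar}, we get
\begin{equation}\label{eq.dim}
D_m\le\frac{nr_m}{\smin^2}\qquad\text{and}\qquad np_\lambda\ge\frac{\creg\smin^2}{r_m}\quad\text{for }\lambda\in\Lambda_m\enspace.
\end{equation}
By \hyp{Ap}, $r_m\ge c_sD_m^{-\beta_1}+\smin^2D_m/n\ge\min(c_s,\smin^2)\,n^{-\beta_1/(1+\beta_1)}$ for every $m$. The model of \hyp{P2} gives $r_\circ\le C_sn^{-\beta_2/2}+A^2c_{\mathrm{rich}}n^{-1/2}$. Hence
\begin{equation}\label{eq.rate}
\max\big\{r_\circ,(nr_\circ)^{-1}\big\}\le Ln^{-2\delta_0}\enspace.
\end{equation}
Set
\[
x=\ln\big(8n^3\card(\M_n)\big),\quad
u=\frac{x}{\smin^2}\max\Big\{\frac{A^4}{nr_\circ},\frac{r_\circ}{\creg}\Big\},\quad
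\eps=6\sqrt u+4u\enspace.
\]
By \hyp{P1} and \eqref{eq.rate}, $\eps\le Ln^{-\delta_0}\sqrt{\ln n}$.

\medskip
\noindent\emph{2. Concentration.} Consider
\begin{gather*}
\widehat b_m=P_n\gamma(s_m)-P_n\gamma(s),\\
p_2(m)=\sum_{\lambda\in\Lambda_m}\widehat p_\lambda(\widehat\beta_\lambda-\beta_\lambda)^2,\qquad
\widehat V_m=\frac1n\sum_{\lambda\in\Lambda_m}\widehat v_\lambda\enspace.
\end{gather*}
We claim that on an event $\Omega$ of probability at least $1-n^{-2}$, for all $m\in\M_n$ and $\lambda\in\Lambda_m$,
\begin{gather}
|\widehat p_\lambda-p_\lambda|\le\eps\,\tau_m\,p_\lambda\enspace,\label{eq.freq}\\
|\widehat b_m-b_m|\le\eps r_m,\qquad|p_2(m)-V_m|\le\eps r_m,\qquad|\widehat V_m-V_m|\le\eps r_m\enspace.\label{eq.conc}
\end{gather}
The last two bounds are claimed when their left-hand sides are defined, that is, when all $N_\lambda\ge1$ and all $N_\lambda\ge2$ respectively.

We use Bernstein's inequality \cite[Theorem~2.10]{BLM}: if the $Z_i$ are independent and $\sum_i\E|Z_i|^j\le\frac{j!}2wc^{j-2}$ for all integers $j\ge2$, then
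\[
\Big|\sum_i(Z_i-\E Z_i)\Big|\le\sqrt{2wx}+cx
\]
with probability at least $1-2e^{-x}$. The condition holds in particular when $|Z_i|\le c$ and $\sum_i\E Z_i^2\le w$.

For $N_\lambda$, take $w=np_\lambda$ and $c=1$. By \eqref{eq.dim}, $x/(np_\lambda)\le u\tau_m$. The relative deviation is thus at most $\sqrt{2u\tau_m}+u\tau_m\le\eps\tau_m$, which is \eqref{eq.freq}.

For the three sums $n\widehat b_m$, $np_2(m)$ and $n\widehat V_m$, take $w=16A^4nr_m/\smin^2$ and $c=4A^2$. As $\smin\le A$, we have $\sqrt{2wx}+cx\le(\sqrt{32u}+4u)nr_m\le\eps nr_m$. It remains to check the means and Bernstein's condition.
\begin{itemize}
\item The terms of $n\widehat b_m$ are $Z_i=(s_m(X_i)-Y_i)^2-(s(X_i)-Y_i)^2$. They have mean $b_m$, and satisfy both $|Z_i|\le4A^2$ and $|Z_i|\le4A|s_m(X_i)-s(X_i)|$. Hence $\sum_i\E Z_i^2\le16A^2nb_m\le w$.
\item The terms of $np_2(m)$ are $Z_\lambda=N_\lambda(\widehat\beta_\lambda-\beta_\lambda)^2$, and those of $n\widehat V_m$ are $Z_\lambda=\widehat v_\lambda$. Condition on which cell of $m$ contains each $X_i$. The $Y_i$ remain independent, and those of the cell $I_\lambda$ have mean $\beta_\lambda$ and variance $v_\lambda$. In either sum, the $Z_\lambda$ are then independent with mean exactly $v_\lambda$, whatever the counts. Moreover,
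\[
\E Z_\lambda^j\le2\,j!\,(2A^2)^j\enspace.
\]
In the first sum, this follows by integrating Hoeffding's inequality \cite[Theorem~2]{Hoe} for an average of independent variables in $[-A,A]$, which reads $\Prob(Z_\lambda>z)\le2e^{-z/(2A^2)}$. In the second, it follows from $0\le\widehat v_\lambda\le2A^2$. Bernstein's condition holds since $16A^4D_m\le w$ by \eqref{eq.dim}. The bound $2e^{-x}$ on the conditional probability of failure is also an unconditional bound.
\end{itemize}
There are $D_m+3\le4n$ inequalities per model, so a union bound proves the claim. Steps 3 and 4 take place on $\Omega$.

\medskip
\noindent\emph{3. The loss.} Write $\ell_m=\ell(s,\sh_m)$. If $m$ has no empty cell, then $\ell_m=b_m+\sum_\lambda p_\lambda(\widehat\beta_\lambda-\beta_\lambda)^2$ by Pythagoras' theorem. Hence \eqref{eq.freq} gives $|\ell_m-b_m-p_2(m)|\le\eps\tau_m\ell_m$, and with \eqref{eq.conc},
\begin{equation}\label{eq.key}
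|\ell_m-r_m|\le\eps r_m+\eps\tau_m\ell_m\enspace.
\end{equation}
In particular,
\[
(1-\eps)\,\tau_m r_\circ\le(1+\eps\tau_m)\,\ell_m\le(1+\eps)\,\tau_m\ell_m\enspace.
\]
The factor $\tau_m$ cancels, however large it is. Since models with an empty cell have infinite loss,
\begin{equation}\label{eq.oracle}
\inf_{m\in\M_n}\ell_m\ge\frac{1-\eps}{1+\eps}\,r_\circ\enspace.
\end{equation}
If $\eps\tau_m<1$, then $m$ has no empty cell by \eqref{eq.freq}, and the other side of \eqref{eq.key} gives $(1-\eps\tau_m)\ell_m\le(1+\eps)\tau_mr_\circ$. Therefore
\begin{equation}\label{eq.ratio}
\ell_m\le\frac{(1+\eps)^2\,\tau_m}{(1-\eps)(1-\eps\tau_m)}\inf_{m'\in\M_n}\ell_{m'}\qquad\text{whenever }\eps\tau_m<1\enspace.
\end{equation}

\medskip
\noindent\emph{4. The criterion.} Replacing $\eta$ by $\min(\eta,1)$ and $\eta'$ by $\max(\eta',1)$ preserves both the assumption on $C$ and the value of $K$. We thus assume $\eta\le1\le\eta'$, so that $K=(2\eta'-1)/(2\eta-1)$. The assumption on $C$ says exactly that $2\eta\le CR(k)\le2\eta'$ for $A_n\le k\le n$. By Lemma~\ref{le.pen}, for $m\in\Mh_n$,
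\begin{equation}\label{eq.sand}
2\eta\,\widehat V_m\le\pen(m)\le2\eta'\,\widehat V_m\enspace.
\end{equation}
Pythagoras' theorem under $P_n$ gives $P_n\gamma(s_m)-P_n\gamma(\sh_m)=p_2(m)$. Hence $\mh$ minimizes $\crit(m)=\widehat b_m-p_2(m)+\pen(m)$ over $\Mh_n$. By \eqref{eq.conc} and \eqref{eq.sand},
\begin{align*}
\crit(m)&\ge b_m+(2\eta-1)V_m-4\eps r_m\ge(2\eta-1-4\eps)\,r_m\enspace,\\
\crit(m)&\le b_m+(2\eta'-1)V_m+4\eta'\eps r_m\le(2\eta'-1+4\eta'\eps)\,r_m\enspace.
\end{align*}
Next, \eqref{eq.dim} and \eqref{eq.freq} give, for every $m\in\M_n$,
\begin{equation}\label{eq.cells}
\min_{\lambda\in\Lambda_m}N_\lambda\ge(1-\eps\tau_m)\,\frac{\creg\smin^2}{\tau_mr_\circ}\enspace.
\end{equation}
For $m=m_\circ$, this is at least $n^{2\delta_0}/L\ge A_n$, by \eqref{eq.rate} and \hyp{P4}. So $m_\circ\in\Mh_n$, and $\crit(\mh)\le\crit(m_\circ)$ yields
\begin{equation}\label{eq.tau}
\tau_{\mh}\le\frac{2\eta'-1+4\eta'\eps}{2\eta-1-4\eps}\enspace.
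\end{equation}

The right-hand side is at most $K+L\eps$, so \eqref{eq.ratio} applies to $\mh$ and gives $\ell_{\mh}\le(K+L\eps)\inf_m\ell_m$ on $\Omega$. As $L\eps\le n^{-\delta}$ for large $n$, this proves \eqref{eq.path}. Taking expectations and using $\ell_{\mh}\le4A^2$ outside $\Omega$ proves \eqref{eq.mean}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The event $\Omega$ involves neither the weights nor $C$. The theorem therefore holds for every penalty satisfying \eqref{eq.sand}. In particular, $C$ may be chosen from the data within the allowed range.
\item Assumptions \hyp{Ap} and \hyp{P2} only serve to obtain \eqref{eq.rate}. If they are replaced by $r_\circ\ln n\to0$ and $nr_\circ/\ln n\to\infty$, the same proof gives the leading constant $K+o(1)$.
\end{enumerate}
\end{remark}

\section{Links with the earlier proof}\label{sec.links}

The proof in \cite{Arl07} compares $\pen(m)$ with the ideal penalty $(P-P_n)\gamma(\sh_m)$. The latter contains $p_1(m)=\sum_\lambda p_\lambda(\widehat\beta_\lambda-\beta_\lambda)^2$, whose mean given the counts is $\sum_\lambda p_\lambda v_\lambda/N_\lambda$. This sum has to be estimated sharply even when the cells hold about $\ln n$ points, so that the ratios $\widehat p_\lambda/p_\lambda$ are not uniformly close to one. Negative association and exponential moments of inverse binomial variables enter at this point (step~5 in \cite{Arl07}).

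The criterion itself does not contain $p_1(m)$. We thus need a sharp value of the loss only when $\tau_m$ is bounded, and then $\widehat p_\lambda/p_\lambda$ is close to one in every cell. For all other models, the lower bound \eqref{eq.oracle} is enough.

Three further parts of the original argument disappear.
\begin{enumerate}
\item The moment inequalities for $U$-statistics (step~3 in \cite{Arl07}) are replaced by the bound on $\E Z_\lambda^j$, because the contribution of a cell is never expanded into a double sum.
\item The estimates of $R_{1,W}$ and $R_{2,W}$ for each scheme (step~2 in \cite{Arl07}) are not used. Since $\widehat v_\lambda\ge0$, the assumption on $C$ gives \eqref{eq.sand} for every sample.
\item The random oracle does not have to be located, nor shown to belong to $\Mh_n$, and no lower bound on $D_{\mh}$ is required. The only competitor is the deterministic model $m_\circ$.
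\end{enumerate}

The tools of \cite{Arl09} also yield variants for unbounded data or a vanishing noise level. These lie outside the theorem considered here.

\section{On the normalizing constant}\label{sec.const}

This section is not needed for Theorem~\ref{th.main}. It shows that $\eta$ and $\eta'$ can be taken close to one for the usual weights, and it covers the procedure of \cite{Arl09}. These weights form two families, each with a parameter $\theta$ and a constant $C_\infty$ identified in \cite{Arl07,Arl09}.
\begin{enumerate}
\item[(I)] \emph{Efron} $(q)$: $\theta=q/n$ and $\theta W$ is multinomial $(q;1/n,\dots,1/n)$. \emph{Poisson}: the $\theta W_i$ are i.i.d.\ Poisson$(\theta)$. Here $C_\infty=\theta$.
\item[(II)] \emph{Rademacher}: the $\theta W_i$ are i.i.d.\ Bernoulli$(\theta)$. \emph{Random hold-out} $(q)$: $\theta=q/n$ and $\theta W$ is the indicator of a uniform subset of size $q$. Here $0<\theta<1$ and $C_\infty=\theta/(1-\theta)$.
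\end{enumerate}
The \emph{classical} parameters are $\theta=1$ in (I), $\theta=1/2$ for Rademacher, and $q=\lfloor n/2\rfloor$ or $q=n-1$ (leave-one-out) for the hold-out. Let $\pi_k=\Prob(\Wb_k>0)$.

\begin{lemma}\label{le.weights}
Let $2\le k\le n$ with $k\theta\ge1$, and let $C_\infty\pi_kR(k)\le\kappa\le C_\infty R(k)$. Then, for an absolute constant $c_0$,
\[
|\kappa-2|\le c_0\Big(\frac1k+\frac1{k\theta}\Big)\enspace.
\]
For the classical parameters and $k\ge3$, the condition $k\theta\ge1$ holds and $\kappa\ge1.03$.
\end{lemma}

\begin{proof}
Let $\mu=k\theta$ and $T=\mu\Wb_k$. Given $T$, the variable $\theta W_1$ is binomial $(T,1/k)$ in case (I) and Bernoulli$(T/k)$ in case (II). Its variance shows that $\E[(W_1-\Wb_k)^2\mid T]$ equals
\[
\theta^{-1}\Wb_k\,(1-1/k)\ \text{ in (I)},\qquad\theta^{-1}\Wb_k\,\Prob(W_1=0\mid T)\ \text{ in (II)}\enspace.
\]
Consequently,
\[
C_\infty\pi_kR(k)=a\,\E\big[(1+\mu/S)\mathbf 1_{S>0}\big]\enspace,
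\]
where $a=1-1/k$ and $S=T$ in (I), while $a=1$ and $S$ has the law of $T$ given $W_1=0$ in (II). The mean $\nu$ of $S$ is $\mu$ in (I), $(k-1)\theta$ for Rademacher, and $(k-1)q/(n-1)$ for the hold-out. In all cases $1\le\mu/\nu\le1+2/k$.

For $z\in[0,1]$ we have $\E z^S\le e^{-\nu(1-z)}$. This is immediate for binomial and Poisson laws. The hypergeometric case follows from the binomial one, since the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem~4]{Hoe}. Letting $z\to0$ gives $\rho:=\Prob(S>0)\ge1-e^{-\nu}$, and likewise $\pi_k\ge1-e^{-\mu}$.

We bound the inverse moment from below by the Cauchy--Schwarz inequality. From above, we use the standard bound $\frac1S\le\frac1{S+1}+\frac3{(S+1)(S+2)}$ for $S\ge1$, and integrate the generating function as in \cite{CS}:
\[
\frac{\rho^2}\nu\le\E\Big[\frac{\mathbf 1_{S>0}}S\Big]\le\int_0^1\big(1+3(1-z)\big)\,\E z^S\,dz\le\frac1\nu+\frac3{\nu^2}\enspace.
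\]
Hence
\[
a(\rho+\rho^2)\le\kappa\le\frac{1+(1+2/k)(1+3/\nu)}{1-e^{-\mu}}\enspace,
\]
and the first claim follows because $\nu\ge\mu/2\ge1/2$. For the classical parameters and $k\ge3$, we have $\theta\ge1/3$, and either $a\ge2/3$ and $\nu\ge3$, or $a=1$ and $\nu\ge1$. In both cases $a(\rho+\rho^2)\ge1.03$.
\end{proof}

It follows that $C_W/C_\infty$ and $C'_W/C_\infty$ tend to one when $A_n\min(1,\theta)\to\infty$. This is the case for the classical parameters and the threshold of \cite{Arl07}.

The procedure of \cite{Arl09} takes $A_n=3$ and $C=C_\infty$. It also splits the factor $1+W_\lambda$ in the penalty, and conditions only the first term on $W_\lambda>0$; the second term is set to zero when $W_\lambda=0$. The proof of Lemma~\ref{le.pen} applies to this variant, with $R(k)$ replaced by a number between $\pi_kR(k)$ and $R(k)$. The next statement thus contains \cite[Theorem~1]{Arl09}.

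\begin{theorem}\label{th.journal}
Assume \hyp{Ab}, \hyp{An}, \hyp{Ap}, \hyp{Ar}, \hyp{P1} and \hyp{P2}. Use weights with classical parameters, $C=C_\infty$ and $3\le A_n\le C_A\ln n$. Then, for either form of the penalty, the conclusions of Theorem~\ref{th.main} hold with $K=1$.
\end{theorem}

\begin{proof}
The penalty enters the proof of Theorem~\ref{th.main} only through \eqref{eq.sand}, and only for the two models $\mh$ and $m_\circ$. By Lemma~\ref{le.weights}, \eqref{eq.sand} holds with $2\eta=1.03$ and an absolute constant $\eta'$. On $\Omega$, we get $\tau_{\mh}\le L$ from \eqref{eq.tau}. By \eqref{eq.cells}, every cell of $\mh$ and of $m_\circ$ then holds at least $1/(Lr_\circ)$ points.

For these two models, Lemma~\ref{le.weights} now gives \eqref{eq.sand} with $\eta=1-Lr_\circ$ and $\eta'=1+Lr_\circ$. A second use of \eqref{eq.tau} gives $\tau_{\mh}\le1+L(\eps+r_\circ)$. We conclude with \eqref{eq.rate} and \eqref{eq.ratio} as before.
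\end{proof}

\end{document}
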